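# Teaching by Weights Alone: Which Objectives a Mentor Can Simulate on Corrupted Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A mentor that only weights training examples seems able to discard a corrupted label but not to correct it. We show that it can do much more. Consider a smooth network of any depth and size whose trainable linear head starts at zero, trained by plain weighted gradient steps on the cross-entropy loss. As long as the labeled classes overlap in the last feature layer, a mentor that observes the student only through its losses can make it descend any smooth objective of its features that is invariant under invertible linear maps. Examples include training on other labels with an optimally fitted head, and self-supervised losses on whitened features. With $K$ classes and $m$ features, and after an initial probe, one sufficiently small step costs at most $7Km$ weighted full-batch steps and has second-order error. We characterize exactly which rotation-invariant objectives can be taught with a vanishing head. We also prove that random label noise supplies the overlap, provided the features do not collapse and the objective ignores enough of the noisy labels.

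## 1. Introduction

Deep networks can fit arbitrary labels [23], so they also fit the mistakes in their training data. Jiang *et al.* [9] responded with a division of labor. A student network takes ordinary gradient steps on the corrupted data. A mentor watches the history of the losses and gives each example a weight in $[0,1]$. The mentor never changes a label or the loss function, and the student predicts alone at test time.

How much can be taught through such a narrow channel? A first-order argument suggests very little. Every update is a nonnegative combination of $n$ gradients computed with the given labels. In an overparameterized student these gradients are typically independent, and the gradient for a corrected label lies outside their cone. Selection therefore appears strictly weaker than relabeling or semi-supervised training.

This argument fails near a zero head. Take two classes and the logit $a\,h(x;w)$, where $a$ is a trainable scalar. A step on example $i$ moves $w$ along $a y_i\nabla h(x_i;w)$ and moves $a$ along $y_i h(x_i;w)$. If the numbers $y_i h(x_i;w)$ take both signs, the mentor can choose the sign of a small $a$ while barely moving $w$. When $a$ is negative, a wrong label pushes $h$ in the right direction. Both signs are available whenever $h$ agrees with some given labels and disagrees with others, which is the state a robust learner wants to be in.

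We develop this observation for any number of classes and any smooth architecture. Throughout, the head starts at or near zero, and there is no weight decay or momentum. The paper makes three contributions.

- We give a mentor that recovers the student's features from its losses. While the classes overlap, it simulates gradient descent on any smooth linearly invariant objective. The number of weighted steps per simulated step does not depend on the number of parameters (Theorem 1).
- We prove that a smooth rotation-invariant objective can be taught to every student with a vanishing head if and only if contracting the features never increases it (Theorem 2).
- We show that label noise creates the overlap along noncollapsing trajectories that do not depend on that noise (Theorem 3). For wide binary classifiers we remove all assumptions on the trajectory. A mentor given the true labels and the initial tangent kernel teaches those labels in polynomial time, even if the student's own labels are pure noise (Theorem 4).

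## 2. Related Work

Curriculum learning [3] and self-paced learning [10] prescribe the weights, and MentorNet [9] learns them. Liu and Tao [14] showed that importance weights recover the clean population risk under class-conditional noise. Ren *et al.* [17] choose weights by aligning example gradients with a clean validation gradient. Other methods change the targets [16] or treat suspicious examples as unlabeled [12]. We show that weights can reproduce a change of targets on the same finite sample.

Several results limit what weights can do. Byrd and Lipton [4] observed that their effect fades during training. Zhai *et al.* [22] proved, for the squared loss, that weights converging to positive limits lead linear models and sufficiently wide networks to essentially the unweighted solution. On the positive side, Shumailov *et al.* [19] imitate a desired gradient by selecting natural examples, with a justification that assumes a nonsingular gradient covariance. Lie brackets have been used to predict the local effect of training order [18, 20]. Abbe and Sandon [1] emulate general learning algorithms by SGD on specially built networks. In our setting the architecture is given, and there may be far more parameters than examples.

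Our construction uses several known ideas. Obtaining net motion from an oscillating variable is standard in nonholonomic control [15]. Eliminating a linear head by minimization is variable projection [8]. The inequality behind our converse is an instance of the balance laws associated with symmetries [6, 11]. The nonseparability of random labels goes back to Cover [5].

## 3. Model

The training set is $(x_1,y_1),\dots,(x_n,y_n)$, with possibly corrupted labels $y_i\in\{1,\dots,K\}$ and $K\ge2$. The student has a *body* with parameters $w\in\mathbb R^d$, which computes features $h_i(w)=h(x_i;w)\in\mathbb R^m$, and a *head* $A\in\mathbb R^{K\times m}$. The body is any $C^2$ map. An output bias is a constant feature. Let $J_i$ be the Jacobian of $h_i$, and let $H\in\mathbb R^{n\times m}$ have rows $h_i^\top$. Matrix norms are Frobenius norms unless marked otherwise.

The loss is $\ell_i=-\log\operatorname{softmax}(Ah_i)_{y_i}$. The student follows the SPADE update of [9] without weight decay:
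$$
(A,w)\leftarrow(A,w)-\frac{\alpha}{|\mathcal B|}\sum_{i\in\mathcal B}v_i\nabla\ell_i(A,w),\qquad v_i\in[0,1]. \tag{1}
$$
Here $\alpha>0$ is fixed. The batch $\mathcal B$ is the full training set, unless we specify independent uniformly random mini-batches.

The mentor chooses the $v_i$ from the labels and the losses seen so far, including those of the current batch. It never sees the current parameters, features or gradients. These are the inputs of the pretrained MentorNet, but our mentor may pool the histories of all examples.

Put $q_i=\alpha v_i/n$ and $r_i=e_{y_i}-\operatorname{softmax}(Ah_i)$. A *step with weights* $q\in[0,\alpha/n]^n$ has increments
$$
\Delta A=\sum_i q_i r_i h_i^\top,\qquad \Delta w=\sum_i q_iJ_i^\top A^\top r_i. \tag{2}
$$
A head that starts at zero stays in $\mathcal A=\{A:\mathbf 1^\top A=0\}$, and we consider only heads in this space. Define
$$
\bar e_k=e_k-\mathbf 1/K,\qquad \xi_i=\bar e_{y_i}h_i^\top .
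$$
Then $\langle A,\xi_i\rangle=(Ah_i)_{y_i}$ for $A\in\mathcal A$.

**Overlap.** The features $H$ have *overlap* $\rho>0$ if, for all $A\in\mathcal A$, $b\in\mathbb R^m$ and classes $k$,
$$
\max_i\langle A,\xi_i\rangle\ge\rho\|A\|,\qquad \max_{i:\,y_i=k}|b^\top h_i|\ge\rho\|b\|. \tag{3}
$$
The first condition says that every nonzero head scores some given label below average. For two classes, this means that the given labels are not linearly separable, even weakly. The second says that each class spans the feature space. Moving every row of $H$ by at most $\delta$ reduces $\rho$ by at most $\delta$. Let $\Omega$ be the set of matrices with positive overlap. It is open, and it is preserved by $H\mapsto HM$ for invertible $M$.

**Objectives.** The mentor is given a $C^2$ function $R$ on $\Omega$ and wants the student to descend $F(w)=R(H(w))$. Any side information of the mentor is contained in $R$. We call $R$

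- *invariant* if $R(HM)=R(H)$ for every invertible $M$;
- *monotone* if $R(HM)\le R(H)$ for every invertible $M$ with $\|M\|_{\rm op}\le1$;
- *rotation-invariant* if $R(HQ)=R(H)$ for every orthogonal $Q$.

Each property implies the next. Rotation invariance is natural here, because rotating the features and the head together leaves every loss unchanged.

**Regularity.** Fix $\rho$ and $L$. We call $w$ *regular* if:

1. $H(w)$ has overlap $\rho$;
2. each $h_i$ and its first two derivatives have norm at most $L$ on the unit ball around $w$ (operator norms for the derivatives);
3. $\nabla R$ is bounded by $L$ and $L$-Lipschitz within distance $\rho/2$ of $H(w)$.

Let $\Lambda=\max\{n,K,m,L,1/\rho,1/\alpha\}$. Throughout, $O(x)$ denotes a quantity of norm at most $\Lambda^c x$, where $c$ is an absolute constant. The depth and the dimension $d$ enter only through $L$.

## 4. The Algorithm

A descent step on $F$ has the form $\varepsilon\sum_iJ_i^\top c_i$, where the rows $c_i^\top$ of $C=-\nabla R(H)$ are forces on the features. There are $nm$ numbers to transmit, of either sign, and a step accepts only $n$ nonnegative ones. Overlap provides the following tools.

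**Lemma 1.** *Suppose $H$ has overlap $\rho$ and rows of norm at most $L$.*

*(a) Every $\Delta\in\mathcal A$ equals $\sum_iq_i\xi_i$ for some $q=q(\Delta)\ge0$ with $\|q\|_1\le\|\Delta\|/\rho$.*

*(b) There is $\omega=O(1)$ with all $\omega_i\ge1$ and $\sum_i\omega_i\xi_i=0$.*

*(c) If $f\in\mathbb R^n$ and $H^\top f=0$, there are $u^1,\dots,u^K\in\mathbb R^n$, each of norm $O(\|f\|)$, with*
$$
\sum_iu^k_i\xi_i=0\quad\text{for all }k,\qquad f_i=\sum_k\langle\bar e_k,\bar e_{y_i}\rangle u_i^k\quad\text{for all }i .
$$

Part (a) lets the mentor position the head. Part (b) lets it add positive weight to every example without moving the head, to leading order. It then takes two steps at opposite heads. The effects of the added weight on the body cancel, and a signed force remains. Part (c) assembles the desired force from these pieces.

The mentor applies Lemma 1 to an estimate $\hat H$ of the features, with corresponding matrices $\hat\xi_i$. The one-step operation $\mathrm{Set}(E)$ fits $\hat A\in\mathcal A$ by least squares to the equations $\langle\hat A,\hat\xi_i\rangle=\log K-\ell_i$, and then steps with weights $q(E-\hat A)$.

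> **Algorithm 1.** One round of the mentor
>
> **Input:** the labels, a monotone objective $R$, and a step size $\varepsilon$.
>
> 1. Take probing steps, and recover $\hat H$ from the changes in the losses (Lemma 3).
> 2. Put $C=-\nabla R(\hat H)$.
> 3. If $R$ is not invariant, write $C^\top\hat H=-\sum_{j=1}^m b_jb_j^\top$. For each $j$:
>    - put $E=\sqrt\varepsilon\,\bar e_1b_j^\top/\|\bar e_1\|$;
>    - run $\mathrm{Set}(0)$, step with $q(E)$, and step with $q(-E)$;
>    - replace each $c_i$ by $c_i-\varepsilon^{-1}q_i(-E)E^\top\bar e_{y_i}$.
> 4. Apply Lemma 1(c) to each column $j$ of $C$, obtaining vectors $u^{jk}$. Put $U=1+\max_{j,k}\|u^{jk}\|_\infty$ and $\tau=\min\{1,\alpha/(2nU\|\omega\|_\infty)\}$.
> 5. For each $j\le m$, each $k\le K$ and each sign $\pm$:
>    - run $\mathrm{Set}\big(\pm\frac{\varepsilon}{2\tau}\bar e_ke_j^\top\big)$;
>    - step with weights $\tau(U\omega\pm u^{jk})$.
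> 6. Run $\mathrm{Set}(0)$.

Apart from one evaluation of $\nabla R$, a round requires only linear programming and linear algebra in dimensions polynomial in $n,K,m$.

**Theorem 1.** *There is an absolute constant $c_0$ such that the following holds for $\varepsilon\le\Lambda^{-c_0}$. Start with $\|A\|\le\varepsilon$ and repeat Algorithm 1. The objective may change between rounds. Let $w_s$ be the body at the start of round $s$. As long as $w_0,\dots,w_s$ are regular, all weights $v_i$ lie in $[0,1]$, the round ends with $\|A\|\le\varepsilon$, and*
$$
w_{s+1}=w_s-\varepsilon\nabla F(w_s)+O(\varepsilon^\beta). \tag{4}
$$
*Here $\beta=2$ if $R$ is invariant and $\beta=3/2$ if $R$ is monotone. A round takes at most $7Km$ steps, with at most $n$ more in the first round.*

*For invariant $R$ and random mini-batches of any size, a variant of the algorithm achieves (4) with $\beta=4/3$ and $O(\varepsilon^{-2/3})$ expected steps per round.*

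*Finally, let $B(H)\in\mathcal A$ satisfy $B(HQ)=B(H)Q$ for orthogonal $Q$, and the bounds imposed on $\nabla R$ in Section 3. At a regular $w_s$, one more probe and one $\mathrm{Set}$ produce the head $\varepsilon B(H(w_s))+O(\varepsilon^2)$ and move the body by $O(\varepsilon^2)$.*

The last statement lets the student predict alone, since the factor $\varepsilon$ does not affect the predicted class. For invariant objectives, the error in (4) has the same order in $\varepsilon$ as the discretization error of gradient descent itself.

**Corollary 1.** *Fix $R$. Each regular round satisfies*
$$
F(w_{s+1})\le F(w_s)-\varepsilon\|\nabla F(w_s)\|^2+O(\varepsilon^\beta).
$$
*If $w(t)$, $0\le t\le T$, solves $\dot w=-\nabla F(w)$ with $w(0)=w_0$ and $H(w(t))\in\Omega$, then $\max_{s\le T/\varepsilon}\|w_s-w(s\varepsilon)\|\to0$ as $\varepsilon\to0$.*

For $R\ge0$, summing the inequality gives a point with $\|\nabla F\|^2=O(\varepsilon^{\beta-1})$ within $1+\lceil F(w_0)\varepsilon^{-\beta}\rceil$ regular rounds. This bound is polynomial. Tracking a whole trajectory carries the usual Grönwall factor, which can be exponential in $T$.

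## 5. What a Mentor Can Teach

### 5.1. Teachable objectives

Two constructions give invariant objectives.

**Losses with a fitted head.** For a function $\mathcal L$ of the $n\times K$ logit matrix, let
$$
R(H)=\min_{B\in\mathcal A}\mathcal L(HB^\top). \tag{5}
$$
This depends only on the column space of $H$. If $\mathcal L$ is smooth and strongly convex, then $R$ and the minimizer $B(H)$ are smooth. Moreover, $\nabla F$ is the ordinary backpropagated gradient of $\mathcal L$ at that head. The targets in $\mathcal L$ can be corrected labels, a teacher's soft labels, or pseudo-labels refreshed in each round. Convex consistency penalties between examples may be added.

**Losses on whitened features.** Any rotation-invariant function of $H(H^\top H)^{-1/2}$ is invariant. This gives label-free objectives of the kind used in deep canonical correlation analysis and whitening-based self-supervision [2, 7], with the views included as training examples.

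We can describe the whole class. Call $R$ *teachable with a vanishing head* if the following holds for every $C^2$ body, every gradient flow $w(t)$, $0\le t\le T$, of $F$ with features in $\Omega$, and every $\delta>0$: some sequence of weights takes $(0,w(0))$ to a state with $\|A\|\le\delta$ and $\|w-w(T)\|\le\delta$.

**Theorem 2.** *A rotation-invariant $C^2$ objective on $\Omega$ is teachable with a vanishing head if and only if it is monotone.*

The necessity holds for any step sizes and any number of steps, even if the mentor knows everything about the student. Full knowledge therefore does not enlarge this class beyond what can be taught from losses alone.

### 5.2. Why the head is small and the classes overlap

The first-order argument of the introduction is valid in the following form.

**Proposition 1.** *Suppose the convex hull of the gradients $\nabla\ell_i$ at a state $\bar\theta=(\bar A,\bar w)$ does not contain zero. There are constants $\delta_0,C_0>0$ such that any run staying within distance $\delta\le\delta_0$ of $\bar\theta$, however long, has net displacement within $C_0\delta^2$ of $-\sum_iq_i\nabla\ell_i(\bar\theta)$ for some $q\ge0$.*

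This applies whenever the gradients are linearly independent. Near such a state, every curriculum acts to first order like one fixed weighting.

It also applies at $\bar A=0$ if some head has $\langle A,\xi_i\rangle>0$ for all $i$. The body gradients vanish there, so no flow with nonzero velocity can be tracked with a vanishing head.

For two classes, uniformly random labels and fixed features in general position, such a head exists with probability $2^{1-n}\sum_{j<m}\binom{n-1}{j}$ [5]. In that case the boundary between Theorem 1 and Proposition 1 lies at $m\approx n/2$. It is set by the width of the last layer, whatever the total number of parameters.

## 6. Corrupted Labels

This section addresses three questions. Does label noise produce overlap (Section 6.1)? Can a student on corrupted labels follow clean training (Section 6.2)? Can the assumptions on the trajectory be removed (Section 6.3)?

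We use the noise model of [9], in which each true label $y_i^*$ is independently replaced by a uniformly random class with probability $p\in(0,1]$.

### 6.1. Noise creates overlap

Let $S$ be a set of $n_0$ examples. A feature path $H(t)$ is *$\kappa$-spread on $S$* if, for every $t$ and every unit vector $b$, at least half of the $i\in S$ have $|b^\top h_i(t)|\ge\kappa$. This excludes collapse onto a hyperplane and does not involve the labels.

**Theorem 3.** *Let $H(t)$, $0\le t\le T$, be $\kappa$-spread on $S$, with rows bounded by $L$ and $V$-Lipschitz in $t$. Suppose that, given the path, the labels in $S$ are independent and each takes every value with probability at least $p/K$. Put $\rho=\kappa/(2K^{3/2})$. Then the whole path has overlap $\rho$, except with probability at most*
$$
(K+1)\Big(1+\frac{4L}{\rho}\Big)^{Km}\Big(1+\frac{2VT}{\rho}\Big)\exp\Big(-\frac{pn_0}{2K}\Big). \tag{6}
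$$

Thus it suffices that $R$ ignore about $K^2m/p$ noisy labels, up to logarithmic factors. It may still use the features of those examples, and it may use all other labels in any way. This application needs no clean labels.

### 6.2. Following clean training

Let $R^*$ be (5) with $\mathcal L$ equal to the cross-entropy for the *true* labels, plus any positive multiple of the squared norm of the logits. Let $w^*(t)$ be its gradient flow from $w_0$, and let $B^*$ be the fitted head at time $T$.

**Corollary 2.** *Suppose the features of $w^*(t)$ satisfy the spread and boundedness conditions of Theorem 3, with $S$ the whole training set. Except with probability (6), a mentor given $R^*$ makes the student, trained on the corrupted labels from $(0,w_0)$, end with $(A/\varepsilon,w)\to(B^*,w^*(T))$ as $\varepsilon\to0$.*

Perfect selection trains on the correctly labeled examples only. Here all $n$ examples contribute their clean gradients, even when $p=1$. No information is created: the mentor holds the true labels and transmits them through the weights.

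### 6.3. Wide networks

Let $K=2$ and $m=1$, so the student is a scalar network with a trainable output gain. Write the labels as $\pm1$. Let $h(w)\in\mathbb R^n$ be the vector of outputs, $J$ its Jacobian at $w_0$, and $\Theta=JJ^\top$. In this subsection $\Lambda\ge\max\{2,n,1/\alpha\}$ is any number satisfying the hypotheses below.

**Theorem 4.** *There is an absolute constant $c_1$ such that the following holds. Suppose that:*

1. *$|h_i(w_0)|\le\Lambda$ and $\|J_i(w_0)\|\le\Lambda$ for all $i$, and $\Theta\succeq I/\Lambda$;*
2. *no interval of length $1/\Lambda$ contains more than half of the numbers $y_i^*h_i(w_0)$;*
3. *$\|\nabla^2h_i\|_{\rm op}\le\eta\le\Lambda^{-c_1}$ for all $i$ within distance $\Lambda^{c_1}$ of $w_0$.*

*Let $\varepsilon\le\Lambda^{-c_1}$. With probability $1-O(e^{-pn/4})$ over the corruption, a mentor given $y^*$ and $\Theta$ takes the student from $(0,w_0)$, in $O(1/\varepsilon)$ steps, to a classifier that assigns every training example its true label. Moreover, for a scalar $\sigma\ne0$ that does not depend on $\varepsilon$, the final body is*
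$$
w=w_0+J^\top\Theta^{-1}\big(\sigma y^*-h(w_0)\big)+O(\varepsilon+\eta). \tag{7}
$$

Condition 3 is the near-linearity enjoyed by sufficiently wide smooth networks [13]. The main term of (7) is the closest point to $w_0$ at which the linearized network interpolates the scaled clean labels.

The trainable gain is essential. Take a linear network with orthonormal inputs and Gaussian initialization, for which the conditions hold with high probability, with $\eta=0$ and polynomial $\Lambda$. If the gain is frozen at one, each output can move only toward its given label. A mislabeled example that starts on the wrong side then stays there under every curriculum.

## 7. Conclusion

Near a zero head, and while the classes overlap, nonnegative example weights can simulate every monotone objective of the features. Among rotation-invariant objectives this class is exact. It includes relabeling with a fitted head and self-supervision on whitened features, and label noise helps to provide the overlap.

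These results concern expressive power, and we report no experiments. The step size is polynomially small, the logits stay small, and the losses must be observed accurately. Our proofs do not cover weight decay, nonsmooth activations or a large initial head. It remains open whether a trained MentorNet discovers a curriculum of this kind.

## Proof of Theorem 1

### Three lemmas

**Proof of Lemma 1.** (a) By (3), the support function of $\operatorname{conv}\{\xi_i\}$ is at least that of the ball of radius $\rho$ in $\mathcal A$. The hull therefore contains this ball, and (a) follows by scaling.

(b) Take $\omega=\mathbf 1+q(-\sum_i\xi_i)$.

(c) Call $\sum_{i:y_i=l}u_ih_i$ the $l$-th *class sum* of $u\in\mathbb R^n$. If all class sums of $u$ are equal, then $\sum_iu_i\xi_i=0$, because $\sum_l\bar e_l=0$.

By (3), the feature matrix of each class has least singular value at least $\rho$. Pseudoinverses therefore give a linear map $\pi:\mathbb R^m\to\mathbb R^n$, of operator norm at most $\sqrt K/\rho$, such that every class sum of $\pi(\mu)$ equals $\mu$.

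Let $\mu_k$ be the class sums of $f$, so that $\sum_k\mu_k=0$. Put
$$
z_i=f_i-\pi(\mu_{y_i})_i,\qquad u_i^k=\pi(\mu_k)_i+\tfrac{K}{K-1}z_i\mathbb 1\{y_i=k\}.
$$
All class sums of $z$ vanish, so all class sums of $u^k$ equal $\mu_k$. Since $\sum_k\pi(\mu_k)=0$,
$$
\sum_k\langle\bar e_k,\bar e_{y_i}\rangle u_i^k=u_i^{y_i}-\frac1K\sum_ku_i^k=\pi(\mu_{y_i})_i+z_i=f_i .
$$
The norm bounds follow from the formulas. ∎

**Lemma 2.** *If $R$ is rotation-invariant, then $N(H)=\nabla R(H)^\top H$ is symmetric, and $R$ is monotone if and only if $N\succeq0$ on $\Omega$. If $R$ is invariant, then $N=0$.*

**Proof.** For any $X\in\mathbb R^{m\times m}$,
$$
\frac{d}{dt}R(He^{tX})=\operatorname{tr}\big(N(He^{tX})X\big).
$$
Antisymmetric $X$ gives symmetry. Arbitrary $X$ gives $N=0$ in the invariant case. The choice $X=-bb^\top$ shows that monotonicity implies $N\succeq0$.

Conversely, an invertible contraction has a polar decomposition $e^{X}Q$ with $X\preceq0$ symmetric and $Q$ orthogonal. If $N\succeq0$, the displayed derivative is nonpositive, so $R(He^XQ)=R(He^X)\le R(H)$. ∎

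Since $\mathbf 1^\top Ah_i=0$, Taylor's theorem gives, in the unit ball around $w_s$,
$$
r_i=\bar e_{y_i}+O(\|A\|),\qquad \ell_i=\log K-\langle A,\xi_i\rangle+O(\|A\|^2). \tag{8}
$$
By (2), any step also satisfies
$$
\|\Delta A\|\le\sqrt2L\|q\|_1,\qquad \|\Delta w\|\le\sqrt2L\|q\|_1\|A\|. \tag{9}
$$

**Lemma 3.** *Suppose round $s$ starts at a regular $w_s$ with $\|A\|\le\varepsilon$. If $s\ge1$, suppose also that the previous estimate has overlap $\rho/2$ and is within $O(\varepsilon)$ of a rotation of $H=H(w_s)$. Using $n$ steps if $s=0$, and $(K-1)m$ steps otherwise, the mentor finds $\hat H=HQ+O(\varepsilon)$ for some orthogonal $Q$. The head stays $O(\varepsilon)$ and the body moves by $O(\varepsilon^2)$. For small $\varepsilon$, these bounds do not depend on the constant in the previous estimate's error.*

**Proof.** Let $\Xi\in\mathbb R^{n\times(K-1)m}$ list the $\xi_i$ in an orthonormal basis of $\mathcal A$, and put $G=\Xi\Xi^\top$.

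Consider at most $n$ steps with weights $\varepsilon z$, where each $z\ge0$ is $O(1)$. By (9), the head stays $O(\varepsilon)$ and the body moves by $O(\varepsilon^2)$. By (2) and (8), each such step changes the loss vector by $-\varepsilon Gz+O(\varepsilon^2)$. It therefore reveals $Gz$ up to $O(\varepsilon)$.

If $s=0$, take $z=e_1,\dots,e_n$ to obtain $G+O(\varepsilon)$.

If $s\ge1$, apply Lemma 1(a) to the previous estimate and to each element of an orthonormal basis of $\mathcal A$. Use the resulting weight vectors as probes, and let $P$ have them as columns. There are $(K-1)m\le n$ columns, each of $\ell_1$ norm at most $2/\rho$. The square matrix $\Xi^\top P$ is within $O(\varepsilon)$ of an orthogonal matrix. Hence $P^\top GP\succeq I/2$ and
$$
G=(GP)(P^\top GP)^{-1}(GP)^\top .
$$
Substituting the measured $GP$ again gives $G+O(\varepsilon)$. The previous estimate entered only through the bounds $2/\rho$ and $I/2$.

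Now $G_{ij}=(\mathbb 1\{y_i=y_j\}-1/K)\,h_i^\top h_j$. The first factor is known and has absolute value at least $1/K$, so the mentor knows $HH^\top$ up to $O(\varepsilon)$. Let $\hat H\hat H^\top$ be a nearest positive semidefinite matrix of rank at most $m$ to this estimate. Then $\hat H\hat H^\top=HH^\top+O(\varepsilon)$.

Lemma 5.4 of [21] states that, for $n\times m$ matrices with $\sigma_m(H)>0$,
$$
\min_{Q\text{ orthogonal}}\|\hat H-HQ\|^2\le\frac{\|\hat H\hat H^\top-HH^\top\|^2}{2(\sqrt2-1)\,\sigma_m(H)^2}.
$$
Since $\sigma_m(H)\ge\rho$, the lemma follows. ∎

### One full-batch round

Replacing $h_i$ by $Q^\top h_i$ and $A$ by $AQ$ changes neither the losses, nor $F$, nor the motion of $w$. We may therefore assume $Q=I$ within the round.

The estimate $\hat H$ has overlap $\rho/2$, so Lemma 1 applies to it. Line 2 gives $C=-\nabla R(H(w_s))+O(\varepsilon)$. The decomposition in line 3 exists by Lemma 2.

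In the next three estimates we assume $w=w_s+O(\varepsilon)$, and we verify this afterwards. Under this assumption $\xi_i=\hat\xi_i+O(\varepsilon)$ and $J_i=J_i(w_s)+O(\varepsilon)$.

**Setting the head.** Let $a\ge\varepsilon$, and suppose both $A$ and the target $E$ are $O(a)$. By (8),
$$
\log K-\ell_i=\langle A,\hat\xi_i\rangle+O(a^2).
$$
The least-squares system has least singular value at least $\rho/2$, so $\hat A=A+O(a^2)$. The weights $q(E-\hat A)$ are $O(a)$. Thus $\mathrm{Set}(E)$ gives
$$
A^+=A+\sum_iq_i\big(\hat\xi_i+O(a)\big)=E+O(a^2),\qquad \Delta w=O(a^2). \tag{10}
$$

**Line 3.** Each pass begins with a head $O(\varepsilon)$, which $\mathrm{Set}(0)$ reduces to $O(\varepsilon^2)$. The weights $q(\pm E)$ are $O(\sqrt\varepsilon)$.

The step with $q(E)$ produces the head $E+O(\varepsilon^{3/2})$ and moves the body by $O(\varepsilon^{5/2})$. The step with $q(-E)$ returns the head to $O(\varepsilon)$. By (2) and (8), it moves the body by
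$$
\varepsilon\sum_iJ_i(w_s)^\top\tilde c_i+O(\varepsilon^{3/2}),\qquad \tilde c_i=\varepsilon^{-1}q_i(-E)E^\top\bar e_{y_i}=O(1).
$$
These are the forces subtracted from $C$. They satisfy
$$
\sum_i\tilde c_i\hat h_i^\top=\varepsilon^{-1}E^\top\sum_iq_i(-E)\hat\xi_i=-\varepsilon^{-1}E^\top E=-b_jb_j^\top .
$$
After line 3, the remaining force is therefore $O(1)$ and satisfies $C^\top\hat H=0$ exactly. For invariant $R$ this already holds after line 2. Hence line 4 is well defined, and $U$ and $1/\tau$ are $O(1)$.

**Line 5.** Put $a=\varepsilon/\tau$. Fix $j,k$, and write
$$
E=\tfrac a2\bar e_ke_j^\top,\qquad q^\pm=\tau(U\omega\pm u^{jk}).
$$
By construction, $0\le q_i^\pm\le\alpha/n$, $q^\pm=O(\tau)$ and $\sum_iq_i^\pm\hat\xi_i=0$. By (10), the head before the step with $q^\pm$ is $\pm E+O(a^2)$. That step has
$$
\Delta A=O(\tau a),\qquad \Delta w=\pm\sum_iq_i^\pm J_i(w_s)^\top E^\top\bar e_{y_i}+O(\tau a^2). \tag{11}
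$$
The head is again $O(a)$, so (10) applies to the next $\mathrm{Set}$. Adding the two signs cancels $\omega$ and leaves
$$
\varepsilon\sum_i\langle\bar e_k,\bar e_{y_i}\rangle u_i^{jk}\,J_i(w_s)^\top e_j+O(a^2).
$$
By Lemma 1(c), the sum over $j$ and $k$ is $\varepsilon\sum_iJ_i(w_s)^\top c_i+O(a^2)$. Together with line 3 and $a=O(\varepsilon)$, this gives (4).

**The constants do not compound.** For large $c_0$, every $\mathrm{Set}$ ends within $\varepsilon$ of its target, so head errors are not passed on.

The steps with $q^\pm$ and $q(-E)$ then start from heads of norm at most $2a$ and $\|E\|+\sqrt\varepsilon$, respectively. By (9), they move the body by $O(\varepsilon)$ in total, with a constant independent of the assumed bound on $w-w_s$. All other steps together move it by at most $\varepsilon$. This proves the assumption $w=w_s+O(\varepsilon)$ by induction over the steps.

Line 6 leaves $\|A\|\le\varepsilon$, so Lemma 3 applies in the next regular round. All weights other than $q^\pm$ are $O(\sqrt\varepsilon)$, and hence at most $\alpha/n$. After the first round, the number of steps is at most
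$$
(K-1)m+3m+4Km+1\le7Km .
$$

For the final head, probe and run $\mathrm{Set}(\varepsilon B(\hat H))$. Lemma 3, the equivariance and Lipschitz continuity of $B$, and (10) give the claim.

### Mini-batches

The mentor can wait with zero weights until a chosen example is drawn, or until it has seen all current losses. Each wait takes $O(1)$ expected steps.

Replace a step with weights $q$ by $N$ passes through the data. In each pass, example $i$ receives a step of size $q_i/N$ by itself. Write $\theta=(A,w)$ for the starting state, $g=\sum_iq_i\nabla\ell_i(\theta)$ and $\chi=\|q\|_1$.

Near $\theta$, each $\nabla\ell_i$ is $O(1)$ and $O(1)$-Lipschitz. One pass therefore equals a gradient step of size $1/N$ on $\sum_iq_i\ell_i$, up to $O(\chi^2/N^2)$. If $\delta_j$ is the distance from $\theta-jg/N$ after $j$ passes, then
$$
\delta_{j+1}\le\delta_j+O(\chi/N)(\delta_j+\|g\|)+O(\chi^2/N^2).
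$$
When $\chi$ is below a suitable inverse power of $\Lambda$, the iterates stay within distance $1/2$ of $\theta$, and
$$
\delta_N=O\big(\chi\|g\|+\chi^2/N\big). \tag{12}
$$

Run the algorithm with $\tau=\varepsilon^{1/3}$ and $N=\lceil\varepsilon^{-2/3}\rceil$, so that $a=\varepsilon^{2/3}$. Line 3 is skipped because $R$ is invariant. The extra error (12) is:

- $O(\varepsilon^2)$ for a probe and for the final read-out;
- $O(a^2)$ for any other $\mathrm{Set}$;
- $O(\tau\varepsilon+\tau^2/N)=O(a^2)$ for a step with $q^\pm$, since $g=O(\varepsilon)$ by (11).

The preceding analysis therefore holds with total error $O(a^2)=O(\varepsilon^{4/3})$ and $O(N)$ expected steps. ∎

**Proof of Corollary 1.** Near a regular point, $\nabla F$ is $O(1)$ and $O(1)$-Lipschitz. Taylor's theorem and (4) give the inequality.

By compactness, a neighborhood of the flow is regular for some $\rho$ and $L$. In this neighborhood the error $\delta_s=\|w_s-w(s\varepsilon)\|$ satisfies
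$$
\delta_{s+1}\le(1+O(\varepsilon))\delta_s+O(\varepsilon^\beta).
$$
So $\delta_s\le Te^{O(T)}O(\varepsilon^{\beta-1})$. For small $\varepsilon$ this keeps the iterates in the neighborhood, and it tends to zero. ∎

## Proofs of Theorem 2 and Proposition 1

**Proof of Theorem 2.** Monotone objectives are teachable by Theorem 1 and Corollary 1.

Suppose $R$ is not monotone. By Lemma 2 there are $H^0\in\Omega$ and a unit vector $b$ with $b^\top N(H^0)b<0$. Consider the body
$$
h_i=\exp(z\,bb^\top)u_i,\qquad w=(z,u_1,\dots,u_n),
$$
started at $z=0$ and $u_i=h_i^0$. Since $\partial h_i/\partial z=bb^\top h_i$, the gradient flow has $\dot z(0)=-b^\top N(H^0)b>0$. For a small $T>0$, its features stay in $\Omega$ and $z(T)>0$.

On the other hand, by (2) every weighted step satisfies
$$
\Delta z=\sum_iq_i(r_i^\top Ab)(h_i^\top b)=\langle Ab,\Delta A\,b\rangle\le\tfrac12\|(A+\Delta A)b\|^2-\tfrac12\|Ab\|^2 .
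$$
Every reachable state therefore has $z\le\frac12\|A\|^2$. Teachability would give $z(T)-\delta\le\delta^2/2$ for every $\delta>0$, which is false. ∎

**Proof of Proposition 1.** By separation and continuity, there are a unit vector $e$ and a number $\mu>0$ with $\langle e,-\nabla\ell_i\rangle\ge\mu$ for all $i$ on some ball around $\bar\theta$. Let $\delta_0$ be its radius.

Let $q_i$ be the total step size given to example $i$ during the run. The displacement along $e$ is at most $2\delta$, so $\sum_iq_i\le2\delta/\mu$. Replacing every gradient by its value at $\bar\theta$ changes the displacement by at most $2L'\delta^2/\mu$, where $L'$ is a Lipschitz constant of the gradients on the ball. ∎

## Proof of Theorem 3

Fix a time $t$ and a unit $A\in\mathcal A$. Some row of $A$ has norm at least $K^{-1/2}$. For at least half of the $i\in S$, the vector $Ah_i$ therefore has an entry of absolute value at least $\kappa K^{-1/2}$. Its entries sum to zero, so its largest entry is at least $\kappa K^{-3/2}=2\rho$.

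Independently for each such $i$, the label selects that entry with probability at least $p/K$. Hence
$$
\Pr\Big[\max_i\langle A,\xi_i\rangle<2\rho\Big]\le e^{-pn_0/(2K)}.
$$
For a fixed class $k$ and unit vector $b$, the same bound holds for the event $\max_{y_i=k}|b^\top h_i|<2\rho$.

Take $\rho/(2L)$-nets of the unit spheres of $\mathcal A$ and $\mathbb R^m$, each of size at most $(1+4L/\rho)^{Km}$. Take a grid of times with spacing $\rho/(2V)$. A union bound over the nets, the grid and the classes gives (6).

Passing from a net point to an arbitrary unit vector loses at most $\rho/2$. So does passing from a grid point to an arbitrary time. This proves (3) along the whole path. ∎

**Proof of Corollary 2.** The clean flow does not depend on the corruption. By Theorem 3, its features stay in $\Omega$ except with probability (6). Apply Corollary 1, and then the last part of Theorem 1 with the minimizer $B(H)$ of (5). ∎

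## Proof of Theorem 4

**A reference path.** Use the coordinates $g=\Theta^{-1/2}h$. Let $g_0=\Theta^{-1/2}h(w_0)$ and $\nu=\|g_0\|$. By conditions 1 and 2, both $\nu$ and $1/\nu$ are $O(1)$, and $h(w_0)$ is not parallel to $y^*$.

Let $\zeta$ be a unit multiple of $\Theta^{-1/2}y^*$, with its sign chosen so that $\langle\zeta,g_0\rangle\ge0$. Let $\gamma(t)$, $0\le t\le T\le\pi/2$, be the unit-speed great-circle arc from $g_0/\nu$ to $\zeta$. The reference features are
$$
\bar h(t)=\nu\Theta^{1/2}\gamma(t)=a(t)\,h(w_0)+b(t)\,y^* .
$$
They do not depend on the corruption. They end at $\sigma y^*$, where both $\sigma$ and $1/\sigma$ are $O(1)$.

**Overlap.** Since $\|\bar h\|\ge\nu/\sqrt\Lambda$, we have $\Lambda|a|+|b|\ge\mu$, where $\mu=\nu/\sqrt{n\Lambda}$. There are two cases.

- If $\Lambda|a|\ge|b|/2$, then $|a|\ge\mu/(3\Lambda)$. By condition 2, at least half of the numbers $|\bar h_i|=|a\,y_i^*h_i(w_0)+b|$ are at least $|a|/(2\Lambda)$.
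- Otherwise, every $|\bar h_i|$ is at least $|b|/2\ge\mu/3$.

So the path is $\mu/(6\Lambda^2)$-spread. Its size and speed are $O(1)$. By Theorem 3, with probability $1-O(e^{-pn/4})$ it has overlap $\rho$ throughout, where $1/\rho=O(1)$. Assume this event.

**Following the path.** In round $s$ the mentor uses the invariant objective $R_{s\varepsilon}$, where
$$
R_t(h)=-\nu^2\,\frac{\langle g,\gamma(t)\rangle\langle g,\dot\gamma(t)\rangle}{\|g\|^2}.
$$
At $g=\nu\gamma(t)$ we have $-\nabla_gR_t=\nu\dot\gamma(t)$. Within distance $\nu/2$ of this point, $\nabla_gR_t$ is Lipschitz with an absolute constant $C_1$, by homogeneity.

Put $g_s=\Theta^{-1/2}h(w_s)$ and $\delta_s=\|g_s-\nu\gamma(s\varepsilon)\|$. As long as $\delta_s$ is below a fixed inverse power of $\Lambda$, the features have overlap $\rho/2$, and Theorem 1 applies with constants polynomial in $\Lambda$.

Each round then moves the body by $O(\varepsilon)$, so it stays within $O(1)$ of $w_0$. For large $c_1$, condition 3 shows that its Jacobian there is $J+O(\eta)$. Thus (4) gives
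$$
g_{s+1}=g_s-\varepsilon\nabla_gR_{s\varepsilon}(g_s)+O(\varepsilon\eta+\varepsilon^2),
$$
and therefore
$$
\delta_{s+1}\le(1+C_1\varepsilon)\delta_s+O(\varepsilon\eta+\varepsilon^2).
$$
There are at most $\pi/(2\varepsilon)$ rounds, and $C_1$ is absolute. Hence $\delta_s=O(\varepsilon+\eta)$ throughout, which closes the induction for large $c_1$.

**The final student.** After $\lfloor T/\varepsilon\rfloor$ rounds, $h=\sigma y^*+O(\varepsilon+\eta)$. Apply the last part of Theorem 1 with $B(h)=\langle y^*,h\rangle\,\bar e_+$, where $\bar e_+$ corresponds to the class $+1$. On example $i$, the difference between the two logits is
$$
\varepsilon\big(n\sigma^2y_i^*+O(\varepsilon+\eta)\big),
$$
which has the sign of $y_i^*$.

Each round's displacement lies within $O(\varepsilon\eta+\varepsilon^2)$ of the row space of $J$, so the total lies within $O(\varepsilon+\eta)$ of it. Also $J(w-w_0)=h(w)-h(w_0)+O(\eta)$. Multiplying by $J^\top\Theta^{-1}$ gives (7). ∎
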